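# Learning in Deep Sparsely-Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern sparsely-gated networks stack many mixture-of-experts (MoE) layers, but existing guarantees for learning a MoE from samples concern a single layer. In a stack, the learner sees neither the input of an inner layer nor the expert that this layer chose, and $L$ layers of $k$ experts produce $k^L$ possible routes.

We give a polynomial-time algorithm for deep residual MoE networks with random Gaussian weights, two-layer ReLU experts, and softmax or hard top-1 gates. From Gaussian inputs and noisy outputs alone, it decodes the hidden routes, sorts the experts into layers, and recovers every gating vector and every expert to relative error $\varepsilon$. The dimension $d$ and the number of experts need only exceed a polynomial in $L/\varepsilon$, so the depth can grow as a power of $d$. When $k$ is a large enough power of $d$, we also prove that the learned network reproduces the true one on fresh inputs. The main idea is that sparse gating decouples the layers. The moments of the samples that visit an expert depend almost entirely on the weights of that expert, wherever it sits in the network.

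## 1 Introduction

A mixture-of-experts uses a gate to choose which of several predictors handles each input (Jacobs et al., 1991). Its main use today is as a layer in a deep network, where each gate acts on the output of the experts chosen below it (Eigen et al., 2013; Shazeer et al., 2017; Fedus et al., 2022).

For one layer, Makkuva et al. (2019, 2020) showed how to untangle the gate from the experts, and the second paper gave the first finite-sample guarantees. Their experts are single neurons, and their gating vectors are orthogonal to the regressors. Makkuva et al. (2020) close by asking for extensions to deep MoE. The first obstacle is the latent variable, which is now a route through the whole network and takes exponentially many values.

**Question 1.** *Can a learner who knows none of the weights tell which experts produced a given output?*

We study this question in the following model. There are $L$ layers with $k$ experts each. Expert $e=(\ell,i)$ has parameters $\theta_e=(w_e,A_e,V_e)$: a gating vector $w_e\in\mathbb R^d$, regressors $A_e\in\mathbb R^{m\times d}$, and output weights $V_e\in\mathbb R^{d\times m}$. It computes $F_e(u)=V_e\,g(A_eu)$, where $g(t)=\sqrt2\max(t,0)$. Starting from $h_0=x\sim\mathcal N(0,I_d/d)$, the network computes

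$$
\begin{aligned}
u_\ell&=h_{\ell-1}/\|h_{\ell-1}\|, &\qquad z_\ell&=\arg\max_{i\in[k]}\ \{\langle w_{\ell,i},u_\ell\rangle+T\zeta_{\ell,i}\},\\
h_\ell&=h_{\ell-1}+\tau F_{\ell,z_\ell}(u_\ell), & y&=h_L+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_d/d).
\end{aligned}\tag{1}
$$

The $\zeta_{\ell,i}$ are independent standard Gumbel variables, drawn afresh for each sample. Thus $T=1$ is the stochastic softmax gate of Makkuva et al. (2020), and $T=0$ is hard top-1 routing. We call $R=\{(\ell,z_\ell):\ell\in[L]\}$ the *route*. The learner observes independent copies of $(x,y)$ and nothing else.

Knowing the routes would not finish the problem. Each sample passes through $Lm\gg d$ hidden neurons, and the states $h_\ell$ remain unobserved. If we learned the layers in order and lost a constant factor of accuracy at each one, the total cost would be exponential in $L$.

**Question 2.** *Can an expert be learned without first learning the layers around it, at a cost polynomial in the depth?*

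We answer both questions positively for networks with random weights. Our contributions are as follows.

- **Decoupling across depth:** The low-degree moments of the samples routed through an expert are within $k^{-1/4}$ of an explicit function of that expert's weights and layer index. The bound is in Frobenius norm and does not grow with $d$.
- **Route recovery:** The outputs alone reveal the routes. After $k^3$ unlabelled outputs, we decode the entire route of a new sample with error probability at most $k^{-40}$.
- **Parameter recovery at polynomial depth:** If $\min(k,d)\ge\mathrm{poly}(L/(\tau\varepsilon))$, we recover all $kL$ experts and gating vectors to relative error $\varepsilon$, in the correct layer order, in time $\mathrm{poly}(d)$. If $k\ge d^{25}$, we also prove that the learned network predicts the true route and output. To our knowledge these are the first polynomial-time guarantees for learning stacked MoE layers from random examples.

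**Related work.** Algorithmic guarantees for one MoE layer include those of Makkuva et al. (2019, 2020), Kawata et al. (2025), Liao and Kyrillidis (2025), and Candocia et al. (2026). Nguyen et al. (2026) study statistical recovery under sparse routing. For several layers, Wang and E (2025) show that depth lets a MoE express exponentially many pieces. Two recent papers extract multi-layer MoE models or their routers (arXiv:2612.45023; arXiv:2612.50417). They do not assume random weights, but they choose queries of very large norm and search for routing boundaries, which a passive learner cannot do.

Among results for random networks without gates, Arora et al. (2014a) learn sparse generative networks. Daniely et al. (2023) learn constant-depth networks with Lipschitz activations to any constant accuracy, using polynomial approximation. The network (1) has growing depth and is discontinuous when $T=0$.

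Several of our tools are borrowed. The overlap graph of Section 3.1 comes from dictionary learning (Arora et al., 2014b; Agarwal et al., 2017), and Boix-Adsera (2025) draws a different link between MoE and sparse dictionaries. Our moments are traceless versions of the score-function moments of Janzamin et al. (2015). Our tensor algorithm starts with the clipping and random contraction of Schramm and Steurer (2017), who build on Ma et al. (2016). The decoupling theorem uses the resampling idea of Efron and Stein (1981) and a Gaussian inequality of Chen et al. (2015).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\bar b=b/\|b\|$. When one expert is fixed we drop its index, and write $a_j$ for the rows of $A$, $v_j$ for the columns of $V$, and $P=I-\bar w\bar w^\top$. The symbol $\mathbb E_u$ denotes the uniform average over the unit sphere. We put $\rho_\ell=(1+(\ell-1)\tau^2)^{-1/2}$.

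**Overview.** Section 2 states the assumptions and the decoupling theorem. Section 3 gives the algorithm and its guarantees, and Section 4 discusses their limits. The appendices contain complete proofs.

## 2 A deep MoE as a family of one-expert models

Fix a constant $\kappa\ge1$ and an accuracy $\varepsilon\in(0,1)$. All of our theorems assume the following.

1. All weights are independent. The entries of $w_e$ and $A_e$ are $\mathcal N(0,1)$, and those of $V_e$ are $\mathcal N(0,1/(md))$.
2. We have $d/\kappa\le m\le\kappa d$, $k\le d^\kappa$, $\sigma\le\kappa$, $T\in[0,1]$, and $0<\tau\le\tau_0:=1/2000$.
3. We have $\min(k,d)\ge(L/(\tau\varepsilon))^{C_\kappa}$, where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$.

Assumption 1 is the usual variance-preserving scaling. Assumption 2 allows the depth scaling $\tau=L^{-1/2}$ for large $L$. It also allows constant $\tau$, for which the input accounts for only an $O(1/L)$ fraction of $\|h_L\|^2$. The learner knows $d,m,k,L,\tau,T$ and $\kappa$. Unless stated otherwise, probabilities are over the weights $\theta$, the samples and the algorithm. Running times count arithmetic operations.

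Let $\Pi_q$ be the orthogonal projection onto symmetric traceless tensors of order $q$, and let $H_q(x)=\Pi_q(\sqrt d\,x)^{\otimes q}$. In particular $H_0=1$ and $H_1(x)=\sqrt d\,x$. For $q\in\{0,1,6\}$ define

$$
Z_{e,q}=(b_{e,q},M_{e,q})=k\,\mathbb E\big[\mathbf 1\{e\in R\}\,(1,y)\otimes H_q(x)\ \big|\ \theta\big].
$$

Here $b_{e,q}$ is the part that comes from the constant $1$, and $M_{e,q}$ is the part that comes from $y$. These moments depend on every weight in the network. We compare them with

$$
Z^\circ_{e,q}=(b^\circ_{e,q},M^\circ_{e,q})=\mathbb E[Z_{e,q}\mid\theta_e].
$$

The latter are the moments of a one-expert model, in which $\theta_e$ is fixed and all other experts are redrawn for each sample.

**Theorem 1 (Decoupling across depth).** *With probability at least $1-\varepsilon$, every expert $e$ and every $q\in\{0,1,6\}$ satisfy*

$$
\|Z_{e,q}-Z^\circ_{e,q}\|\le k^{-1/4}.
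$$

**Intuition behind the theorem.** Redraw one other expert $f$. This changes the contribution of a sample to $Z_{e,q}$ only if the sample visits both $e$ and $f$, before or after the change. Such samples make up about a $k^{-2}$ fraction of the data, so $Z_{e,q}$ moves by about $1/k$, however the later layers react. The effects of the $kL$ independent experts then add in quadrature.

In the one-expert model the other layers act as rotation-invariant noise, so its moments can be computed. Let $\Pi_q^w$ be the projection onto symmetric traceless tensors over the hyperplane $w^\perp$. Put $X^\circ_q=M^\circ_q\Pi^w_q$, with the projection acting on the $q$ input modes. Lemma 5 shows that, for an expert in layer $\ell$,

$$
\begin{aligned}
b_1^\circ&\approx\mu\rho_\ell\,\bar w, & X_0^\circ&\approx\tau\,\mathbb E_uF(u),\\
X_1^\circ&\approx\frac1{\sqrt d}\Big(I+\frac{\tau\rho_\ell}{\sqrt2}VA\Big)P,\qquad & X_6^\circ&\approx\frac{c_6\tau\rho_\ell^6}{\sqrt m}\sum_{j=1}^m\bar v_j\otimes\bar a_j^{\otimes6}.
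\end{aligned}\tag{2}
$$

The numbers $\mu\ge1/2$ and $c_6\in[1,2]$ are the same for all experts. Depth enters only through $\rho_\ell$, which decays polynomially. The projection onto $w^\perp$ removes the coupling between the expert and its gate.

## 3 Algorithm design for deep MoE

We first decode the routes, which lets us estimate the moments $Z_{e,q}$. We then invert (2) separately for each expert.

### 3.1 Estimator for routes

A ReLU expert has a nonzero mean output. Two samples therefore have correlated outputs when they share an expert, and nearly orthogonal outputs when they share none. Define the *estimated overlap* of two outputs $y,y'$ as the integer nearest to $\pi\tau^{-2}\langle y,y'\rangle$. Call them *adjacent* if it is positive, and regard each output as adjacent to itself.

Draw $k^3$ reference outputs. For every pair of them with estimated overlap one, let $\mathcal K$ be the set of reference outputs adjacent to both. This pair defines a test, which accepts $y$ if $y$ is adjacent to more than half of $\mathcal K$. Among tests that accept the same reference outputs, keep one. Let $\hat R(y)$ be the set of remaining tests that accept $y$.

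**Theorem 2 (Route recovery).** *With probability at least $1-\varepsilon$, the remaining tests are in bijection with the $kL$ experts, and under this bijection a fresh sample satisfies $\hat R(y)=R$ with probability at least $1-k^{-40}$.*

### 3.2 Estimator for gating parameters

Draw $n=k^4d^6$ new samples and form

$$
\hat Z_{e,q}=(\hat b_{e,q},\hat M_{e,q})=\frac kn\sum_{s=1}^n\mathbf 1\{e\in\hat R(y_s)\}\,(1,y_s)\otimes H_q(x_s).
$$

By (2), the direction of $\hat b_{e,1}$ gives the gating vector and its length gives the layer. Set $\hat w_e=\sqrt d\,\hat b_{e,1}/\|\hat b_{e,1}\|$. Sort the experts by decreasing $\|\hat b_{e,1}\|$, and cut the list into $L$ blocks of size $k$.

**Theorem 3 (Recovery of the gates and the layer order).** *With probability at least $1-\varepsilon$, the $\ell$-th block is exactly the set of experts in layer $\ell$ for every $\ell$, and $\|\hat w_e-w_e\|\le\varepsilon\|w_e\|$ for every $e$.*

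### 3.3 Estimator for regressors

For each expert, form $\hat X_q=\hat M_q\Pi_q^{\hat w}$. Decomposing $\hat X_6$ gives most of the directions $\bar v_j$ and $\pm\bar a_j$. The matrix $\hat X_1$ determines the signs, and $\hat X_0$ corrects the mean output. Appendix D specifies these steps. We use order six because the ReLU has no odd Hermite coefficients beyond the first, and because the tensors $\bar a_j^{\otimes2}$ are nearly orthonormal even when $m>d$.

**Theorem 4 (Recovery of all experts).** *The algorithm uses at most $2k^4d^6$ samples and $d^{O_\kappa(1)}$ time. With probability at least $1-\varepsilon$, the conclusions of Theorems 2 and 3 hold, and every expert $e$ satisfies, after a permutation of its hidden neurons,*

$$
\|\hat A_e-A_e\|\le\varepsilon\|A_e\|,\qquad\|\hat V_e-V_e\|\le\varepsilon\|V_e\|,\qquad\mathbb E_u\|\hat F_e(u)-F_e(u)\|^2\le\varepsilon,
$$

*where $\hat F_e(u)=\hat V_e\,g(\hat A_eu)$.*

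**Remark 1.** If $k$ and $d$ are polynomially related and $\tau=\min(\tau_0,L^{-1/2})$, Assumption 3 permits depth $L=d^c$ and error $\varepsilon=d^{-c}$ for a constant $c>0$.

### 3.4 From parameters to predictions

Small parameter errors do not by themselves give good predictions. An error aligned with a later gating vector could change the route. To exclude this we add a little Gaussian noise to each $\hat X_q$, which masks its remaining dependence on the other experts, as in differential privacy (Dwork and Roth, 2014). We also run the procedure of Section 3.3 in a random orthonormal basis.

**Theorem 5 (Learning the network function).** *Assume in addition that $k\ge d^{25}$. The modified algorithm has the same sample and time bounds, and returns a network of the form (1). Run the true and learned networks on a fresh input, with the same Gumbel variables. With probability at least $1-\varepsilon$, they take the same route and $\|\hat h_L-h_L\|\le\varepsilon$.*

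For $T=0$, this is a proper learning guarantee for a deterministic, discontinuous network of polynomial depth.

## 4 Discussion

Makkuva et al. (2020) made one MoE layer tractable by separating its gate from its experts. We have shown that sparse gating also separates the layers of a random deep network from each other. The routes can be read from the outputs, and conditioning on one expert averages out the rest.

The results have several limits. They are average-case, and they use the whole output vector. For a fixed network, our error bound is polynomially small in $\min(k,d)$ but does not tend to zero with the sample size. Prediction is proved only for $k\ge d^{25}$, although parameter recovery needs far fewer experts. The polynomial exponents are large, and we report no experiments. Finally, the algorithm is spectral. It remains open whether the decoupled moments can be turned into losses on which SGD succeeds, and whether non-gated layers can be interleaved with the gated ones.

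## A Conventions and tools

**Small quantities.** Constants $C$ depend only on $\kappa$ and may change between occurrences. Put $B=L/\tau\ge2000$ and $D=\min(k,d)$, and note that $\tau,\rho_\ell\ge1/B$.

The letter $\eta$ denotes a quantity of the form $B^CD^{-1/C}$, again with $C$ allowed to change. Bounds of this form are preserved by sums, by fixed positive powers, and by multiplication by $B^C$ or $\log^Ck$. We write $X=Y\pm\eta$ for $\|X-Y\|\le\eta$.

We choose $C_\kappa$ last. By Assumption 3, each of the finitely many $\eta$ below is then smaller than $\varepsilon$ and smaller than any $B^{-C}$ with which it is compared. Also $k$ and $d$ exceed any required constant. It thus suffices to prove the theorems with $\eta$ in place of $\varepsilon$.

The notation $\tilde O$ hides powers of $\log d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-c})$ for every fixed $c$. We may take union bounds over all experts for such events.

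**Typical experts.** Call $\theta_e$ *typical* if the following hold.

- Each of $\|w\|/\sqrt d$, $\|a_j\|/\sqrt d$ and $\sqrt m\|v_j\|$ equals $1+\tilde O(d^{-1/2})$.
- The vectors $\bar w,\bar a_1,\dots,\bar a_m,\bar v_1,\dots,\bar v_m$ have pairwise inner products $\tilde O(d^{-1/2})$.
- $\|A\|_{\rm op}\le C\sqrt d$ and $\|V\|_{\rm op}\le C/\sqrt d$. In particular, $F$ is $C$-Lipschitz.
- $\bar v_j^\top VAP\bar a_j=\sqrt{d/m}+\tilde O(d^{-1/2})$ for every $j$.

An expert is typical w.o.p. The first three items are standard Gaussian estimates. For the fourth, put $c=AP\bar a_j$. The term $\|v_j\|c_j$ gives the stated value. Given $A,w,v_j$, the remainder $\sum_{i\ne j}\langle\bar v_j,v_i\rangle c_i$ is a centered Gaussian of variance at most $\|c\|^2/(md)\le C/m$.

**Harmonic tensors.** We use two standard facts for $q\le6$ (Dai and Xu, 2013, Chapter 1).

- **(H1)** For a unit vector $b$, $\|\Pi_qb^{\otimes q}-b^{\otimes q}\|=O(d^{-1/2})$. Every symmetric traceless tensor invariant under the orthogonal maps fixing $b$ is a multiple of $\Pi_qb^{\otimes q}$.
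- **(H2)** If $x$ is $\mathcal N(0,I/d)$ or uniform on the sphere, then $\mathbb E\langle S,H_q(x)\rangle^2\le C\|S\|^2$ for all $S$, and $H_q(x)$ is orthogonal to polynomials of lower degree.

Both facts also hold inside $w^\perp$, for $\Pi^w_q$ and $H_q^w(x):=\Pi_q^w(\sqrt d\,x)^{\otimes q}$. Note that $\Pi^w_q\Pi_q=\Pi^w_q$.

**Lemma 1 (Moments on a small event).** *Let $x\sim\mathcal N(0,I/d)$, and let $Y$ be a random vector that vanishes outside an event of probability $p$. For $q\le6$,*

$$
\|\mathbb E[Y\otimes H_q(x)]\|\le Cp^{0.99}\|Y\|_{L^{200}}.
$$

*Proof.* Let $S$ be a unit tensor with slices $S_i$, indexed by the coordinates of $Y$. Let $W_i=\langle S_i,H_q(x)\rangle$. Hölder's inequality gives $\mathbb E\langle Y,W\rangle\le p^{0.99}\|Y\|_{L^{200}}\|W\|_{L^{200}}$. By Minkowski's inequality, Gaussian hypercontractivity and (H2),

$$
\|W\|^2_{L^{200}}\le\sum_i\|W_i\|_{L^{200}}^2\le199^q\sum_i\mathbb EW_i^2\le C.
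$$

Take the supremum over $S$. ∎

**Lemma 2 (Weakly correlated gates).** *Let $G_1,\dots,G_r$, with $r\le20$, be jointly Gaussian standard vectors. Suppose that $\mathbb EG_sG_t^\top=c_{st}I$ with $|c_{st}|\le10^{-4}$ for $s\ne t$. Then every measurable $f$ with values in $[0,1]$ satisfies $\mathbb E\prod_sf(G_s)\le(\mathbb Ef(G_1))^{0.99r}$.*

*Proof.* Theorem 1(i) of Chen et al. (2015) gives $\mathbb E\prod_sf(G_s)\le\prod_s\|f(G_s)\|_{L^p}$ whenever the joint covariance is at most $pI$. Here $p=1.01$ is allowed, and $f^p\le f$. ∎

## B Proofs of Section 2

We first state three lemmas.

**Lemma 3 (Geometry of two samples).** *One sample satisfies $\|h_\ell\|^2=1+\ell\tau^2\pm\eta$ and $\langle x,h_\ell\rangle=1\pm\eta$ for all $\ell$, w.o.p. Two samples drawn independently from the same random network satisfy, with probability at least $1-k^{-50}$,*

$$
\max_\ell|\langle u_\ell,u'_\ell\rangle|\le10^{-4},\qquad\big|\pi\tau^{-2}\langle y,y'\rangle-|R\cap R'|\big|\le\tfrac14.
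$$

For the next lemma, fix experts $e\ne f$. Obtain $\theta^f$ from $\theta$ by redrawing $\theta_f$. Run both networks on the same $(x,\zeta,\xi)$, and let $R^f$ and $y^f$ be the route and output of the second. Put

$$
p_{ef}=\mathbb P\big(e,f\in R\cup R^f\ \big|\ \theta,\theta^f\big).
$$

**Lemma 4 (Two experts are rarely used together).** $\|p_{ef}\|_{L^{20}}\le Ck^{-1.98}$.

**Lemma 5 (Moments of the one-expert model).** *There are $\mu=\mu(k,T)\ge1/2$ and $c_6=c_6(d)\in[1,2]$ such that the following holds for a typical expert in layer $\ell$. Each relation in (2) holds with error at most $\eta$, the vector $b_1^\circ$ is an exact multiple of $\bar w$, and $b_0^\circ=1\pm\eta$.*

### B.1 Proof of Theorem 1

Fix $e$ and $q$. Write $Z=Z_{e,q}(\theta)$ and $Z^f=Z_{e,q}(\theta^f)$. If $f\notin R\cup R^f$, the two runs coincide. Therefore

$$
Y=\mathbf 1\{e\in R\}(1,y)-\mathbf 1\{e\in R^f\}(1,y^f)
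$$

vanishes outside an event of conditional probability $p_{ef}$. Lemma 1, applied conditionally on the weights, gives

$$
\|Z-Z^f\|\le Ck\,p_{ef}^{0.99}\,\Upsilon,
$$

where $\Upsilon$ is the conditional $L^{200}$ norm of $2+\|y\|+\|y^f\|$.

The matrices of the chosen expert are independent of $(u_\ell,z_\ell)$. Hence each $F_{\ell,z_\ell}(u_\ell)$ has unconditional $L^{200}$ norm at most $C$, and $\|\Upsilon\|_{L^{20}}\le CL$. By Cauchy–Schwarz and Lemma 4,

$$
\|Z-Z^f\|_{L^{10}}\le CLk^{-0.96}.
$$

Now reveal the experts one at a time, beginning with $e$. The increment of the Doob martingale of $Z$ at step $f$ is a conditional expectation of $Z-Z^f$, so it obeys the same bound. A Hilbert-space martingale with increments $\Delta_f$ satisfies

$$
\Big\|\sum_f\Delta_f\Big\|_{L^{10}}\le9\,\Big\|\Big(\sum_f\|\Delta_f\|^2\Big)^{1/2}\Big\|_{L^{10}}\le9\Big(\sum_f\|\Delta_f\|^2_{L^{10}}\Big)^{1/2},
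$$

by Burkholder (1988) and Minkowski's inequality. Thus $\|Z-Z^\circ\|_{L^{10}}\le CL^{3/2}k^{-0.46}$, and

$$
\mathbb P\big(\|Z-Z^\circ\|>k^{-1/4}\big)\le CL^{15}k^{-2.1}.
$$

The sum of these probabilities over the $3kL$ pairs $(e,q)$ is at most $\eta$. ∎

### B.2 Proof of Lemma 3

Let $\Delta_\ell=F_{\ell,z_\ell}(u_\ell)$, and define $\Delta'_\ell$ likewise. For standard normals $\Gamma,\Gamma'$ with correlation $c$, let $K(c)=\mathbb E\,g(\Gamma)g(\Gamma')$. Then $K(0)=1/\pi$, $K(1)=1$ and $0\le K'\le1$.

Reveal $x,x'$, then the layers in order, and finally $\xi,\xi'$. Within a layer, reveal the gating vectors and Gumbel variables, then the matrices $A$, and then the matrices $V$.

Let $\phi,\phi'\in\mathbb R^m$ be the hidden activations of the two samples in layer $\ell$. By Bernstein's inequality, w.o.p. $\|\phi\|^2/m$ and $\|\phi'\|^2/m$ equal $1+\tilde O(d^{-1/2})$. If $z_\ell=z'_\ell$, then also $\langle\phi,\phi'\rangle/m=K(\langle u_\ell,u'_\ell\rangle)+\tilde O(d^{-1/2})$. Given all this, $(\Delta_\ell,\Delta'_\ell)$ is centered Gaussian with i.i.d. coordinate pairs, and its two vectors are independent if $z_\ell\ne z'_\ell$.

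Consequently the following hold w.o.p., each with error $\tilde O(d^{-1/2})$:

- The vectors $x,x',\Delta_\ell,\Delta'_\ell$ have squared norm one.
- If $z_\ell=z'_\ell$, then $\langle\Delta_\ell,\Delta'_\ell\rangle=K(\langle u_\ell,u'_\ell\rangle)$.
- All other pairs of distinct vectors among these and $\xi,\xi'$ are orthogonal.

Call this event $\mathcal C$, and let $\mathcal C_\ell$ be its restriction to the vectors revealed through layer $\ell$. Expanding $h_\ell=x+\tau\sum_{j\le\ell}\Delta_j$ on $\mathcal C$ proves the one-sample claims.

Let $N_\ell$ count the layers $j\le\ell$ with $z_j=z'_j$. On $\mathcal C_\ell\cap\{N_\ell\le100\}$,

$$
|\langle u_{\ell+1},u'_{\ell+1}\rangle|\le\frac{100\tau_0^2+\eta}{1-\eta}\le10^{-4}.
$$

On this event apply Lemma 2 to the two vectors of logits in layer $\ell+1$, with $f$ the probability over $\zeta$ of choosing a given expert. The conditional probability that $z_{\ell+1}=z'_{\ell+1}$ is at most $k\cdot k^{-1.98}$. A union bound over the positions of the first 100 coincidences gives

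$$
\mathbb P(\mathcal C,\ N_L\ge100)\le(Lk^{-0.98})^{100}\le k^{-60}.
$$

On $\mathcal C\cap\{N_L<100\}$ the correlation bound holds at every layer, and

$$
\pi\tau^{-2}\langle y,y'\rangle=\sum_{\ell:\,z_\ell=z'_\ell}\pi K(\langle u_\ell,u'_\ell\rangle)\pm\eta=N_L\pm(\pi/100+\eta).\qquad\blacksquare
$$

### B.3 Proof of Lemma 4

Since $\theta$ and $\theta^f$ are exchangeable, it suffices to treat the events $\{e\in R,\ f\in R\}$ and $\{e\in R,\ f\in R^f\}$.

The two networks agree up to the input of the layer containing $f$. Each membership condition in these events can therefore be written in terms of one state $u_\ell$ of the *first* network, together with the gating vectors and Gumbel variables of layer $\ell$. Here we count the redrawn vector as an additional gating vector of its layer.

For a fixed state, each condition has probability $1/k$. If $e$ and $f$ share a layer, the first event is empty. The second then forces $f$ and $e$ to rank first and second in the redrawn network, which has probability $1/(k(k-1))$.

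The twentieth moment of the conditional probability of either event is the probability that twenty independent samples all lie in it. By Lemma 3, their states have pairwise correlations at most $10^{-4}$ in absolute value at every layer, except with probability $190k^{-50}$.

Insert the indicator of this correlation bound at the one or two relevant layers. At each such layer the indicator is determined by the inputs and the earlier layers. We may therefore apply Lemma 2 conditionally on the past, starting with the later layer. The twentieth moment is at most $Ck^{-39.6}+190k^{-50}$. ∎

### B.4 Proof of Lemma 5

**Averaging over the other experts.** Let $\psi(s)$ be the probability that an expert with logit $s$ is chosen when the other $k-1$ logits are independent standard normals. For $\Gamma\sim\mathcal N(0,1)$ we have $k\,\mathbb E\psi(\Gamma)=1$.

Let $\mu=k\,\mathbb E[\Gamma\psi(\Gamma)]$. This is the expected logit of the chosen expert, so $\mu\le\sqrt{2\log k}$. It equals $\mathbb E\sum_ip_i\Gamma_i$ with $p=\mathrm{softmax}(\Gamma_1/T,\dots,\Gamma_k/T)$, which is nonincreasing in $T$. At $T=1$, Gaussian integration by parts gives $\mu=1-\mathbb E\sum_ip_i^2$. This tends to one as $k\to\infty$ by the law of large numbers. Hence $\mu\ge1/2$.

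Write $h=h_{\ell-1}$ and $u=u_\ell$. The pair $(x,h)$ is independent of $\theta_e$, and its law is invariant under orthogonal maps. So $u$ is uniform on the sphere, and (H1) gives constants $\lambda_q,\lambda'_q$ with

$$
\mathbb E[H_q(x)\mid u]=\lambda_qH_q(u),\qquad\mathbb E\big[\|h\|H_q(x)\mid u\big]=\lambda'_qH_q(u).
$$

Pair both identities with $u^{\otimes q}$. By (H1) and Lemma 3,

$$
\lambda_q=\mathbb E\langle x,u\rangle^q\pm\eta=\rho_\ell^q\pm\eta,\qquad|\lambda'_q|\le CL,\qquad\lambda'_1=\mathbb E\langle x,h\rangle=1.
$$

Given $(x,h,\theta_e)$, expert $e$ is chosen with probability $\psi(\langle w,u\rangle)$. The later increments and the output noise have conditional mean zero. With $G_q(u)=\lambda'_qu+\tau\lambda_qF(u)$, we obtain the exact formulas

$$
b_q^\circ=\lambda_q\,\mathbb E_u\big[k\psi(\langle w,u\rangle)H_q(u)\big],\qquad M_q^\circ=\mathbb E_u\big[k\psi(\langle w,u\rangle)\,G_q(u)\otimes H_q(u)\big].
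$$

**The gate.** Write $u=t\bar w+\sqrt{1-t^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $w^\perp$ and independent of $t$. The density of $s=\|w\|t$ is proportional to $(1-s^2/\|w\|^2)^{(d-3)/2}$. On $|s|\le\log d$ it is the standard normal density times $1+\tilde O(d^{-1/2})$, and both laws lie in this interval w.o.p. Since $k\psi\le d^\kappa$,

$$
\mathbb E\,k\psi(s)=1+\tilde O(d^{-1/2}),\qquad\mathbb E\,k\psi(s)s=\mu+\tilde O(d^{-1/2}),\qquad\mathbb E\,k\psi(s)|t|=\tilde O(d^{-1/2}).
$$

As $\mathbb E\omega=0$, the claims about $b_0^\circ$ and $b_1^\circ$ follow.

**The expert.** We have $\Pi_q^wH_q(u)=(1-t^2)^{q/2}H_q^w(\omega)$. The map $G_q$ is $CL$-Lipschitz and vanishes at zero, and $\|u-\omega\|\le2|t|$. By (H2) and duality, $\|\mathbb E_\omega[G\otimes H_q^w(\omega)]\|\le C\|G\|_{L^2}$ for every vector-valued $G$. Applying this for each fixed $t$ gives

$$
X_q^\circ=\mathbb E_\omega\big[G_q(\omega)\otimes H_q^w(\omega)\big]\pm\eta.
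$$

For $q=0$, use $\mathbb E\omega=0$ and $\mathbb E_\omega F(\omega)=\mathbb E_uF(u)\pm\eta$. For $q=1$, use $\mathbb E\omega\omega^\top=P/(d-1)$ and the fact that the odd part of $g(t)$ is $t/\sqrt2$.

For $q=6$, the linear part of $G_6$ contributes nothing by (H2). By (H1), every unit vector $b\in w^\perp$ satisfies

$$
\mathbb E_\omega\big[g(\sqrt d\langle b,\omega\rangle)H_6^w(\omega)\big]=c_6\,\Pi_6^wb^{\otimes6}
$$

for a constant $c_6$. The function $\langle H_6^w(\omega),b^{\otimes6}\rangle$ is the monic orthogonal polynomial of degree six in the variable $\sqrt d\langle b,\omega\rangle$. The law of this variable converges to $\mathcal N(0,1)$ together with all its moments. Thus $c_6\to\mathbb E[g(\Gamma)\mathrm{He}_6(\Gamma)]=3/\sqrt\pi\in(1,2)$.

By homogeneity of $g$, typicality and (H1),

$$
\mathbb E_\omega\big[F(\omega)\otimes H_6^w(\omega)\big]=c_6\sum_j\frac{\|Pa_j\|}{\sqrt d}\,v_j\otimes\Pi_6^w\big(\overline{Pa_j}\big)^{\otimes6}=\frac{c_6}{\sqrt m}\sum_j\bar v_j\otimes\bar a_j^{\otimes6}+\sum_jv_j\otimes E_j,
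$$

where $\|E_j\|=\tilde O(d^{-1/2})$. The last sum has norm at most $\|V\|_{\rm op}(\sum_j\|E_j\|^2)^{1/2}\le\eta$. ∎

## C Proofs of Sections 3.1 and 3.2

### C.1 Proof of Theorem 2

By Theorem 1 and Lemma 5, with probability $1-\eta$ every expert has $\mathbb P(e\in R\mid\theta)=(1\pm\eta)/k$. By Lemma 4 and Markov's inequality, every pair $e\ne f$ has $\mathbb P(e,f\in R\mid\theta)\le k^{-3/2}$, except with probability $C(kL)^2k^{-9.6}$.

Let $\mathcal S_e$ be the set of reference samples that visit $e$. Chernoff bounds show that, with probability $1-\eta$,

$$
|\mathcal S_e|\ge k^2/2,\qquad|\mathcal S_e\cap\mathcal S_f|\le2k^{3/2}\qquad\text{for all }e\ne f.
$$

By Lemma 3, all estimated overlaps between distinct reference samples are correct, except with probability $k^{-44}$. A fresh sample has an incorrect overlap with some reference sample with probability at most $k^{-47}$. By Markov's inequality, the conditional probability of this, given the weights and the reference samples, is at most $k^{-40}$, except with probability $k^{-7}$. Assume from now on that all overlaps are correct.

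Consider a reference pair whose routes share exactly one expert $e$. Its set $\mathcal K$ contains $\mathcal S_e$. Any other member of $\mathcal K$ visits two distinct experts, one from each of the two routes. Hence $|\mathcal K\setminus\mathcal S_e|\le2L^2k^{3/2}$.

A sample that visits $e$ is adjacent to all of $\mathcal S_e$, which is more than half of $\mathcal K$. A sample that avoids $e$ is adjacent to at most $2Lk^{3/2}+2L^2k^{3/2}<k^2/4$ members of $\mathcal K$. So the test accepts exactly the samples that visit $e$.

Every expert yields such a pair, because a member of $\mathcal S_e$ shares a second expert with at most $2Lk^{3/2}$ other members. Finally, the sets $\mathcal S_e$ are distinct, so exactly one test per expert is kept. ∎

### C.2 Proof of Theorem 3

Condition on weights and reference samples for which Theorems 1 and 2 hold and all experts are typical. Then $\|y\|\le\|x\|+\|\xi\|+CL$.

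By Lemma 1, decoding errors bias $\hat Z_{e,q}$ by at most $CLk\cdot k^{-39.6}$. The total variance of $\hat Z_{e,q}$ is at most $CL^2k^2d^6/n=CL^2k^{-2}$. Chebyshev's inequality and a union bound show that, with probability $1-\eta$,

$$
\|\hat Z_{e,q}-Z^\circ_{e,q}\|\le3k^{-1/4}\qquad\text{for all }e,q.\tag{3}
$$

By Lemma 5, $\|\hat b_{e,1}\|=\mu\rho_\ell\pm\eta$ for $e$ in layer $\ell$. Since $\mu\ge1/2$ and $\rho_\ell-\rho_{\ell+1}\ge\tau^2\rho_{\ell+1}^3/2\ge B^{-6}$, sorting recovers the layers.

The vector $b^\circ_{e,1}$ is a positive multiple of $\bar w_e$ of length at least $1/(4B)$. Hence

$$
\|\hat w_e/\sqrt d-\bar w_e\|\le CBk^{-1/4}.\tag{4}
$$

Together with $\|w_e\|=\sqrt d(1\pm\eta)$, this proves the theorem. ∎

## D Proofs of Section 3.3

*Clipping* a matrix at level $c$ means replacing its singular values above $c$ by $c$. This is the Frobenius projection onto an operator-norm ball, so it does not increase the distance to any matrix in that ball.

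**Lemma 6 (Decomposition under Frobenius error).** *Let $S=\sum_{j\le m}S_j$ with $S_j=\alpha_j\otimes\beta_j\otimes\gamma_j$, where each of the three families is orthonormal and lies in dimension at most $N$. Let $1/m\le\delta\le\delta_0$, for a small absolute constant $\delta_0$. Given $m$, $\delta$, and a tensor $Q$ with $\|Q-S\|\le\delta\sqrt m$, a randomized $\mathrm{poly}(N)$-time algorithm returns at most $m$ unit tensors. With probability at least $1-e^{-N}$, all but $C\delta^{1/8}m$ of the $S_j$ are within $C\delta^{1/32}$ of an output.*

**Lemma 7 (Learning one expert).** *Let $\theta_e$ be typical, and suppose that we are given $X_q=X_q^\circ\pm\eta$ for $q\in\{0,1,6\}$. In $\mathrm{poly}(d)$ time we can compute $\hat A,\hat V$ such that, w.o.p. and after permuting the neurons,*

$$
\|\hat A-A\|\le\eta\|A\|,\qquad\|\hat V-V\|\le\eta\|V\|,\qquad\mathbb E_u\|\hat F(u)-F(u)\|^2\le\eta,
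$$

*and $\hat F$ is $C$-Lipschitz.*

### D.1 Proof of Theorem 4

Lemma 1, applied conditionally on a typical $\theta_e$, gives $\|M_q^\circ\|\le CLk^{0.01}$.

The projections $\Pi_q^{\hat w}$ and $\Pi_q^w$ are conjugate under the $q$-th tensor power of the plane rotation that takes $\bar w$ to $\hat w/\sqrt d$. By (4), they differ by at most $CBk^{-1/4}$ in operator norm. With (3), this gives

$$
\sum_{q}\|\hat X_q-X_q^\circ\|\le CB^2k^{-0.24}\le k^{-1/5}\qquad\text{for every expert}.\tag{5}
$$

Apply Lemma 7 to each expert and take a union bound. The algorithm uses $k^3+k^4d^6$ samples, and every step takes time polynomial in $d$, $k$ and $L$. ∎

### D.2 Proof of Lemma 6

**Clipping.** Clip the mode-2 unfolding of $Q$ at level one, and then the mode-3 unfolding. Neither step increases $\|Q-S\|$. The second step multiplies the third mode by a contraction, so it preserves the first bound. Afterwards both unfoldings have operator norm at most one, and $\|Q(\cdot,b,c)\|\le\|b\|\|c\|$. The analogous bounds hold in the other modes.

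Put $E=Q-S$. Call $j$ *good* if $E(\alpha_j,\cdot,\cdot)$, $E(\cdot,\beta_j,\cdot)$ and $E(\cdot,\cdot,\gamma_j)$ all have norm at most $\sqrt\delta$. By Bessel's inequality, the number $m'$ of good indices is at least $(1-3\delta)m$.

**A list of candidates.** Draw a standard Gaussian vector $G$, and take the top singular pair $(\beta,\gamma)$ of $Q(G,\cdot,\cdot)$. Fix a good $j$ and write $G=s\alpha_j+G'$ with $G'\perp\alpha_j$.

The matrix $Q(G',\cdot,\cdot)$ is a Gaussian series $\sum_ig_iQ_i$ with $\sum_iQ_iQ_i^\top\preceq I$ and $\sum_iQ_i^\top Q_i\preceq I$. Its operator norm therefore exceeds $t$ with probability at most $2Ne^{-t^2/2}$ (Tropp, 2012). Take $t=\sqrt{2\log(4N)}$, so that this probability is at most $1/2$.

Independently, $s\ge100t$ with probability at least $N^{-C}$. When both favourable events occur,

$$
\|Q(G,\cdot,\cdot)/s-\beta_j\gamma_j^\top\|_{\rm op}\le\sqrt\delta+1/100\le1/50.
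$$

Then $\beta$ and $\gamma$ are within $1/8$ of $\beta_j$ and $\gamma_j$ up to signs, which we absorb into the factors of $S_j$.

Next apply power iteration. Set $\alpha$ to the normalization of $Q(\cdot,\beta,\gamma)$, update $\beta$ and $\gamma$ in the same way, and repeat. Suppose that $\beta=\beta_j+b$ and $\gamma=\gamma_j+c$ with $\|b\|,\|c\|\le r\le1/8$. Then

$$
Q(\cdot,\beta,\gamma)=\Big(1-\frac{\|b\|^2+\|c\|^2}2\Big)\alpha_j+E(\cdot,\beta_j,\gamma)+E(\cdot,b,\gamma_j)+Q(\cdot,b,c).
$$

This vector is within $2r^2+2\sqrt\delta$ of $\alpha_j$, so its normalization is within $r/2+4\sqrt\delta$. The other modes behave identically. After $O(\log N)$ rounds, all three errors are at most $9\sqrt\delta$.

Repeat the whole experiment $\mathrm{poly}(N)$ times. With probability at least $1-e^{-N}$, the resulting list contains such a triple for every good $j$. It may also contain spurious triples.

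**Selection.** Suppose that $r$ outputs have been chosen, and let $U$ be the span of their first factors. Choose the listed pair $(\beta,\gamma)$ that maximizes $\|P_{U^\perp}Q(\cdot,\beta,\gamma)\|$, where $P_{U^\perp}$ is the orthogonal projection. Output $t_{r+1}=\alpha^{(r+1)}\otimes\beta\otimes\gamma$, where $\alpha^{(r+1)}\in U^\perp$ is a unit vector in the direction of this projection. Stop after $r_*=\lfloor(1-\delta^{1/8})m\rfloor$ outputs. The outputs are orthonormal.

Let $\nu_s=1-\langle S,t_s\rangle\ge0$ and $\Sigma_r=\sum_{s\le r}\nu_s$. Let $j(s)$ maximize $|\langle\alpha^{(s)},\alpha_j\rangle|$. By Cauchy–Schwarz this maximum is at least $1-\nu_s$, so

$$
\sum_{j\ne j(s)}\langle\alpha^{(s)},\alpha_j\rangle^2\le2\nu_s.\tag{6}
$$

At least $m'-r$ good indices lie outside $\{j(1),\dots,j(r)\}$. By (6), one of them has $\|P_U\alpha_j\|^2\le2\Sigma_r/(m'-r)$. Its listed pair shows that

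$$
\langle Q,t_{r+1}\rangle\ge1-\frac{2\Sigma_r}{m'-r}-C\sqrt\delta.
$$

Therefore

$$
\Sigma_{r+1}\le\Big(1+\frac2{m'-r}\Big)\Sigma_r+C\sqrt\delta+|\langle E,t_{r+1}\rangle|.
$$

By orthonormality, $\sum_s|\langle E,t_s\rangle|\le\sqrt m\|E\|\le\delta m$. The product of the factors $1+2/(m'-r)$ over $r<r_*$ telescopes, and is at most $(m'/(m'-r_*))^2\le C\delta^{-1/4}$. Hence $\Sigma_{r_*}\le C\delta^{1/4}m$.

It follows that all but $\delta^{1/8}m$ outputs have $\nu_s\le C\delta^{1/8}$. For these outputs, (6) gives $\langle t_s,S_{j(s)}\rangle\ge1-\nu_s-\sqrt{2\nu_s}$, and so $\|t_s-S_{j(s)}\|\le C\delta^{1/32}$. Their indices $j(s)$ are distinct because the outputs are orthonormal. ∎

### D.3 Proof of Lemma 7

**Directions.** View $S_*=\sum_j\bar v_j\otimes\bar a_j^{\otimes6}$ as a three-mode tensor with factors $\bar v_j\otimes\bar a_j^{\otimes2}$, $\bar a_j^{\otimes2}$ and $\bar a_j^{\otimes2}$. The Gram matrix of each family has off-diagonal entries $\tilde O(1/d)$, so it is within $\tilde O(1)$ of the identity in Frobenius norm. By polar decomposition, each family is within Frobenius distance $\tilde O(1)$ of an orthonormal family, and has operator norm $\tilde O(1)$.

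Replace the three families by these orthonormal ones, one at a time, using

$$
\Big\|\sum_jp_j\otimes E_j\Big\|\le\|[p_1,\dots,p_m]\|_{\rm op}\Big(\sum_j\|E_j\|^2\Big)^{1/2}.
$$

We obtain a tensor $S$ of the form required by Lemma 6, with $\|S-S_*\|=\tilde O(1)\le\eta\sqrt m$. The squared changes of the individual terms also sum to $\tilde O(1)$, so all but $\eta m$ terms move by at most $\eta$.

Since $\tau\rho_\ell^6\ge B^{-7}$, Lemma 5 shows that $Q=\sqrt m\,X_6/\|X_6\|$ is within $\eta\sqrt m$ of $S$. Apply Lemma 6. For all but $\eta m$ indices $j$, it returns a tensor within $\eta$ of $\bar v_j\otimes\bar a_j^{\otimes6}$.

For each output, let $\tilde a$ be the top singular vector of its unfolding along the last of the seven modes. Let $\tilde v$ be the normalization of its contraction with $\tilde a^{\otimes6}$. For the matched outputs, $\tilde a$ is within $\eta$ of $\bar a_j$ or $-\bar a_j$, and $\tilde v=\bar v_j\pm\eta$.

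**Signs.** Let $\Lambda=(I+\tau\rho_\ell VA/\sqrt2)P$. Typicality gives $\|\Lambda\|_{\rm op}\le C$ and

$$
\bar v_j^\top\Lambda\bar a_j=\tau\rho_\ell\sqrt{d/(2m)}\pm\eta\ge B^{-C}.
$$

Clip $\sqrt d\,X_1$ at this bound on $\|\Lambda\|_{\rm op}$, and call the result $\hat\Lambda$. By Lemma 5, $\|\hat\Lambda-\Lambda\|\le\eta\sqrt d$. The matrix with columns $\bar a_j$ has bounded operator norm, so

$$
\sum_j\big(\bar v_j^\top(\hat\Lambda-\Lambda)\bar a_j\big)^2\le C\|\hat\Lambda-\Lambda\|^2\le\eta m.
$$

Thus $\bar v_j^\top\hat\Lambda\bar a_j\ge B^{-C}$ for all but $\eta m$ indices. Since $\|\hat\Lambda\|_{\rm op}\le C$, perturbing the two vectors by $\eta$ changes this number by at most $\eta$. Flip $\tilde a$ whenever $\tilde v^\top\hat\Lambda\tilde a<0$. All but $\eta m$ neurons now have the correct sign.

**Weight matrices.** Pad the list to $m$ pairs with arbitrary unit vectors. Use the vectors $\sqrt d\,\tilde a$ as the rows of $\hat A$, and $\tilde v/\sqrt m$ as the columns of $\hat V$. By typicality, after a permutation,

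$$
\|\hat A-A\|\le\eta d,\qquad\|\hat V-V\|\le\eta.
$$

These are the claimed relative bounds, because $\|A\|\asymp d$ and $\|V\|\asymp1$. Clip $\hat A$ and $\hat V$ at the operator-norm bounds for typical experts, which does not increase either error.

Let $\phi=\mathbb E_u\,g(\hat Au)$. Its coordinates are an explicit common multiple of the row norms of $\hat A$, and $\|\phi\|^2\asymp m$. Add to $\hat V$ the matrix

$$
(X_0/\tau-\hat V\phi)\,\phi^\top/\|\phi\|^2.
$$

Its norm is $O(m^{-1/2})$, so the preceding bounds persist and $\hat F$ is $C$-Lipschitz. We now have $\mathbb E_u\hat F=X_0/\tau=\mathbb E_uF\pm\eta$.

**The function.** Let $J=\mathrm{diag}\,g'(Au)$ and $\hat J=\mathrm{diag}\,g'(\hat Au)$. The Jacobian of $\hat F-F$ is $\hat V\hat J\hat A-VJA$. Its norm is at most

$$
\sqrt2\,\|\hat V-V\|\|\hat A\|_{\rm op}+\sqrt2\,\|V\|_{\rm op}\|\hat A-A\|+C\|\hat J-J\|\le\eta\sqrt d+C\|\hat J-J\|.
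$$

The $j$-th diagonal entries of $J$ and $\hat J$ differ with probability at most $\|\hat a_j-a_j\|/\|a_j\|$. Hence $\mathbb E_u\|\hat J-J\|^2\le\eta d$. The Poincaré inequality on the sphere, whose constant is $1/(d-1)$, bounds the variance of $\hat F-F$ by $\eta$. Its mean has norm at most $\eta$. ∎

## E Proof of Theorem 5

Here $D=d$, so the bounds $\eta$ also absorb powers of $\log d$.

The modified procedure $\mathcal A$ adds independent $\mathcal N(0,d^{-8})$ noise to every entry of $(X_0,X_1,X_6)$. It then applies a Haar-random orthogonal change of basis, runs the algorithm of Lemma 7, and changes the basis back. The noise has norm $O(d^{-1/2})$ w.o.p., and typicality does not depend on the basis. So Lemma 7 also holds for $\mathcal A$. Each expert uses independent randomness.

**Removing the dependence between experts.** Define the learned trajectory along the true route by

$$
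\hat h_0=x,\qquad\hat u_\ell=\hat h_{\ell-1}/\|\hat h_{\ell-1}\|,\qquad\hat h_\ell=\hat h_{\ell-1}+\tau\hat F_{\ell,z_\ell}(\hat u_\ell).
$$

We must show that the learned gate chooses $z_\ell$ at $\hat u_\ell$ for every $\ell$, and that $\|\hat h_L-h_L\|\le\eta$. This event involves $\hat F_e$ only for $e\in R$.

Let $\tilde F_e$ be the output of $\mathcal A$ on the exact tensors $X_q^\circ$ of expert $e$. Condition on the weights, the training data and the test sample, which together fix $R$ and all the $\hat w_e$. When (5) holds, the laws of $(\hat F_e)_{e\in R}$ and $(\tilde F_e)_{e\in R}$ differ in total variation by at most

$$
Ld^4k^{-1/5}\le L/d.
$$

We may therefore use $\tilde F_e$ in the definition of $\hat h_\ell$. We now drop the conditioning. The pairs $(\theta_e,\tilde F_e)$ are independent across experts, so $u_\ell$ and $\hat u_\ell$ are independent of all the pairs in layer $\ell$.

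**Error of one expert.** The tensors $X_q^\circ$ and the procedure $\mathcal A$ are orthogonally equivariant. Hence the law of $\|\tilde F_e(u)-F_e(u)\|$ is the same for every unit vector $u$, and we may take $u$ uniform. By Lemma 7, this function of $u$ is w.o.p. $C$-Lipschitz with mean at most $\eta$. By concentration on the sphere, it is at most $\eta$ w.o.p. A union bound gives $\|\tilde F_e(\hat u_\ell)-F_e(\hat u_\ell)\|\le\eta$ for all $\ell$ and all experts $e$ of layer $\ell$, w.o.p.

**Propagation.** Put $\delta_\ell=\hat h_\ell-h_\ell$. With $e=(\ell,z_\ell)$,

$$
\delta_\ell=\delta_{\ell-1}+\tau\big(F_e(\hat u_\ell)-F_e(u_\ell)\big)+\tau\big(\tilde F_e-F_e\big)(\hat u_\ell).
$$

Let $\mathcal G_\ell$ be the event that the last term has norm at most $\eta$ at all steps up to $\ell$, and that $\|h_j\|^2\ge(1+j\tau^2)/2$ for $0\le j\le\ell$. By the previous step and Lemma 3, it holds w.o.p.

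Given the input, the earlier layers and $z_\ell$, the middle term has mean zero. On $\mathcal G_{\ell-1}$, its conditional second moment is at most

$$
2\tau^2\|\hat u_\ell-u_\ell\|^2\le\frac{8\tau^2\|\delta_{\ell-1}\|^2}{\|h_{\ell-1}\|^2}\le16\tau^2\rho_\ell^2\|\delta_{\ell-1}\|^2.
$$

So $r_\ell=\|\delta_\ell\mathbf 1_{\mathcal G_\ell}\|_{L^2}$ satisfies $r_0=0$ and $r_\ell\le(1+8\tau^2\rho_\ell^2)\,r_{\ell-1}+\eta$. The total amplification is polynomial in the depth:

$$
\prod_{\ell\le L}(1+8\tau^2\rho_\ell^2)\le\prod_{\ell\le L}(1+\tau^2\rho_\ell^2)^8=(1+L\tau^2)^8.
$$

Thus every $r_\ell$ is at most $\eta$. By Markov's inequality and a union bound, with probability $1-\eta$ all of the $\|\delta_\ell\|$ and $\|\hat u_\ell-u_\ell\|$ are at most $\eta$.

**Agreement of the routes.** By independence, w.o.p. every expert $e$ of layer $\ell$ satisfies

$$
|\langle w_e,\hat u_\ell\rangle|\le\log d,\qquad|\langle w_e,\hat u_\ell-u_\ell\rangle|\le\|\hat u_\ell-u_\ell\|\log d.
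$$

By (4) and $k\ge d^{25}$, the vector $\hat w_e$ is within $\eta$ of $(\sqrt d/\|w_e\|)\,w_e$, and $\sqrt d/\|w_e\|=1\pm\eta$. So with probability $1-\eta$, every learned logit is within $\eta$ of the true logit.

It remains to bound the margin of the true gate. Fix everything in layer $\ell$ except the standard normal logit $\Gamma$ of expert $i$. There is a threshold $b$ such that $i$ wins when $\Gamma>b$, and wins by at most $t$ when $\Gamma\in(b,b+t]$. The Gaussian hazard rate is at most $1+\log d$ on $(-\infty,\log d]$, so

$$
\mathbb P(b<\Gamma\le b+t)\le t(1+\log d)\,\mathbb P(\Gamma>b)+\mathbb P(\Gamma>\log d).
$$

Average over the fixed variables and sum over $i$. The winning probabilities sum to one, so the margin is at most $t$ with probability at most $t(1+\log d)+k\,\mathbb P(\Gamma>\log d)$.

Take $t$ to be twice the bound on the logit error, and sum over the layers. With probability $1-\eta$, every learned gate chooses the true expert. The learned network then follows the trajectory $\hat h_\ell$, and $\|\hat h_L-h_L\|\le\eta$. ∎
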